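# Debiased Machine Learning Imputation in Surveys without a Design Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-fitted augmented inverse-probability-weighted (AIPW) estimator allows machine learning to be used for item nonresponse. The confidence interval of Dagdoug and Haziza (2026) for this estimator assumes a central limit theorem for the sampling design and conditions on inclusion probabilities up to order four. We remove these assumptions by post-stratifying the AIPW pseudo-values on $o(\sqrt n)$ cells of the design variables. The new estimator is asymptotically normal whenever the full-response weighted mean is root-$n$ consistent for all outcomes with finite variance and no single weight dominates. No smoothness in the design variables is required. The asymptotic variance never increases, and it can be estimated without joint inclusion probabilities. Systematic, one-per-stratum, local pivotal and fast cube sampling are covered. The consistency requirement is necessary: if no system of weights meets it, then no estimator does. We also show that, without a design central limit theorem, the worst-case coverage of the original 95% interval is about 74%, and we give an asymptotically exact interval around the original estimator.

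## 1 Introduction

Survey organizations often fill in missing items with predictions from flexible regression methods. Inference then has to account for both the prediction error and the sampling design. The AIPW estimator of Robins et al. (1994), cross-fitted as in Chernozhukov et al. (2018), deals with the prediction error. This paper is about the design.

Dagdoug and Haziza (2026), henceforth DH, prove that the cross-fitted AIPW estimator of a finite population mean is equivalent to its oracle version under a product-rate condition. Their confidence interval needs much more. The sampling fraction must have a positive limit. Joint inclusion probabilities must stay away from zero and satisfy second- and fourth-order conditions. In addition, a central limit theorem (CLT) is assumed for the design.

These conditions exclude systematic and one-per-stratum sampling, where some pairs are never selected together. Moreover, design CLTs are proved one family at a time, for example by Hájek (1964) for rejective sampling and by Chauvet and Le Gleut (2021) for ordered pivotal sampling. We know of no general one for the local pivotal or cube methods.

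Only one part of the error needs a design CLT, namely the sampling error of the regression of the outcome on the design variables. These variables are known for the whole population, so one can try to estimate this part and subtract it. The difficulty is that the regression is an arbitrary square-integrable function, and it must be estimated from a sample whose dependence is almost unrestricted.

Several earlier lines of work are close to ours.

- Normality can come from the model when a linear regression is correct (Royall and Cumberland, 1978). Iachan (1983) uses a superpopulation model for systematic sampling.
- Post-stratification supports conditional inference (Holt and Smith, 1979). In experiments randomized within finitely many strata, it removes the effect of the assignment scheme from the limit law (Bugni et al., 2019).
- Breidt and Opsomer (2000) study nonparametric model-assisted estimators, and obtain normality by assuming it for the difference estimator.
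- An et al. (2026) use cross-fitting schemes that make the sampling indicators conditionally independent across folds. Chiba and Morikawa (2026) study efficiency under noninformative designs, with a condition on the cross-fitting remainder that they examine for stratified and cluster sampling.
- Karim (2026) obtains conservative intervals with one cluster per stratum. That work allows dependent outcomes within clusters, which we do not, and requires independent selection across strata.

Our results require no finite stratification, no independence between parts of the sample and no design CLT.

There are four contributions. First, we find the exact worst-case coverage of the DH interval when its design CLT is dropped. Second, we prove oracle equivalence and a studentized CLT for a post-stratified AIPW estimator. The only assumptions on the design are that the full-response weighted mean is root-$n$ consistent and that no weight dominates. The conditions on the learners are no stronger than in DH, and two moments of the outcome suffice. Third, under a variance bound implied by the DH conditions, we obtain inference conditional on almost every covariate sequence, both for the new estimator and for theirs. Fourth, we show that suitable weights for oracle equivalence exist exactly when root-$n$ estimation is possible at all.

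Section 2 gives the framework, and Section 3 examines the DH interval. Sections 4 and 5 treat the oracle and feasible estimators. Section 6 proves necessity, and Section 7 discusses limitations. All proofs are in the appendices.

## 2 Theoretical setup

### 2.1 Population and observed data

The population is $U=\{1,\dots,N\}$ and the target is $\mu=N^{-1}\sum_{k\in U}y_k$. Design variables $\mathbf z_k\in\mathbb R^d$ are known for every unit and form the frame $\mathbf Z$. A sample $S$ of size $n$, with membership indicators $\mathbf I=(I_k)$, is drawn from a design that depends on $\mathbf Z$. Write $\mathbb E_p$ for the design expectation, $\pi_k=\mathbb E_pI_k$, $w_k=1/\pi_k$ and $\Delta_{k\ell}=\mathbb E_p[I_kI_\ell]-\pi_k\pi_\ell$.

For $k\in S$ we observe a covariate vector $\mathbf x_k$ containing $\mathbf z_k$, a response indicator $r_k$, and $r_ky_k$. As in DH, the record $o_k=(\mathbf x_k,y_k,r_k)$ is defined for all $k\in U$.

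A *weight system* is a vector $(a_k)_{k\in U}$, determined by $(\mathbf Z,\mathbf I)$, with $a_k=0$ for $k\notin S$. The main example is given by the *design weights* $a_k=I_kw_k$. For an array $f=(f_k)$, the error of the weighted mean is
$$\nu(f)=\frac1N\sum_{k\in U}(a_k-1)f_k .$$
A function of $\mathbf z$ or of the record is identified with the array of its values.

### 2.2 Probabilistic assumptions

We use the model of DH.

- **(A1)** $\mathbf I$ is independent of the records given $\mathbf Z$.
- **(A2)** The records $o_1,o_2,\dots$ are independent with common law $P$.
- **(A3)** $y_k$ and $r_k$ are independent given $\mathbf x_k$.
- **(A4)** $p(\mathbf x)=P(r=1\mid\mathbf x)\ge\delta>0$.
- **(A5)** $\mathbb E[y^2]<\infty$.

Assumption (A1) combines their ignorability assumption with their specification that the design depends on $\mathbf Z$.

Put $m(\mathbf x)=\mathbb E[y\mid\mathbf x]$, $\epsilon=y-m(\mathbf x)$ and $\sigma^2(\mathbf x)=\mathbb E[\epsilon^2\mid\mathbf x]$. A subscript $k$ denotes evaluation at unit $k$. For studentized statistics we also assume that
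$$c_2=\mathbb E\big[\{1-p(\mathbf x)\}\sigma^2(\mathbf x)/p(\mathbf x)\big]>0 .$$
This says that nonresponse loses some information. It is used only to keep the limiting variance positive.

### 2.3 Asymptotic framework

Populations and designs are indexed by $v$, with $n\to\infty$ and $P$ fixed. The index is usually suppressed, and $n/N$ is unrestricted. Probabilities refer to the joint law unless conditioning is indicated. Let $P_z$ be the law of $\mathbf z$, and set
$$D(f)^2=n\,\nu(f)^2+\frac n{N^2}\sum_{k\in U}(a_k-1)^2f(\mathbf z_k)^2,\qquad \omega_k=\frac{n(1+a_k^2)}{N^2}.$$
We consider two conditions on the weights.

- **(W1)** $D(f)=O_{\mathbb P}(1)$ for each fixed $f\in L_2(P_z)$.
- **(W2)** $\max_k\omega_k=o_{\mathbb P}(1)$.

Condition (W1) says exactly that, under full response, $N^{-1}\sum_Sa_ky_k$ is root-$n$ consistent for every outcome with finite variance. Indeed, with $f=\mathbb E[y\mid\mathbf z]$ and $h^2=\operatorname{Var}(y\mid\mathbf z)$,
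$$\mathbb E[n\,\nu(y)^2\mid\mathbf Z,\mathbf I]\le D(f)^2+D(h)^2. \tag{1}$$
For the converse, take $y=f(\mathbf z)$ and $y=f(\mathbf z)G$, where $G$ is an independent standard normal variable. The condition asks for no uniformity in $f$, no moment bound and no limit law.

For design weights, the following conditions are convenient. Their constants may depend on the sequence $(\mathbf z_k)$ but not on $v$.

- **(S1)** $\pi_k\ge\lambda n/N$ for all $k$, where $0<\lambda\le1$.
- **(S2)** $n\,\mathbb E_p[\nu(f)^2]\le\kappa N^{-1}\sum_Uf_k^2$ for all $f\in\mathbb R^N$.

**Proposition 1.** *Use the design weights and assume (A1), (A2) and (S1). Then (W2) holds, and (S2) implies (W1). Condition (S2) holds in each of the following cases, where $B$ is a constant.*

*(a) $\sum_\ell|\Delta_{k\ell}|\le B\pi_k$ for every $k$.*

*(b) $\mathbf I$ is the final value of a martingale that starts at $(\pi_k)$ and changes at most $B$ coordinates at each step.*

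*Condition (W1) also holds in the following case.*

*(c) $N=Hn$ for a fixed integer $H\ge2$. The frame is sorted by a fixed real function of $\mathbf z$, with ties broken at random, and every $H$th unit is selected after a uniform random start.*

*Proof.* See Appendix B.1.

Case (a) contains every design allowed by DH. It also contains all fixed-size designs with $\Delta_{k\ell}\le0$ for $k\ne\ell$, such as one-per-stratum sampling, because then $\sum_\ell|\Delta_{k\ell}|=2\pi_k(1-\pi_k)$. Case (b) contains the pivotal method (Deville and Tillé, 1998) and the local pivotal method (Grafström et al., 2012). It also contains the fast cube method (Chauvet and Tillé, 2006) with a bounded number of balancing variables.

## 3 Challenges with the cross-fitted AIPW estimator

Split $S$ into a fixed number of folds, independently of the outcomes and responses. The prediction $\hat m_k$ uses no outcome or response from the fold of unit $k$. The fitted propensity $\hat p_k\in(0,1]$ uses no outcomes. The oracle and fitted pseudo-values are
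$$\eta_k=m_k+\frac{r_k}{p_k}(y_k-m_k),\qquad \hat\eta_k=\hat m_k+\frac{r_k}{\hat p_k}(y_k-\hat m_k),$$
and the DH estimator is $\hat\mu_{\rm cf}=N^{-1}\sum_Sw_k\hat\eta_k$.

We make two assumptions on the learners.

- **(N1)** For some $\rho>0$, $\mathbb P(\min_{k\in S}\hat p_k\ge\rho)\to1$.
- **(N2)** The prediction errors satisfy
$$\sum_{k\in S}\omega_k\{(\hat m_k-m_k)^2+(\hat p_k-p_k)^2\}=o_{\mathbb P}(1),\qquad \frac1N\sum_{k\in S}|a_k|\,|\hat m_k-m_k|\,|\hat p_k-p_k|=o_{\mathbb P}(n^{-1/2}).$$

For design weights satisfying (S1), both $\omega_k$ and $|a_k|/N$ are $O(1/n)$. By the Cauchy–Schwarz and Markov inequalities, (N2) then follows from the consistency and product-rate conditions of DH.

Corollary 1 of DH justifies the interval $\hat\mu_{\rm cf}\pm t_\alpha\hat V_{\rm cf}^{1/2}$, conditionally on the population covariates $\mathbf X$. Here $t_\alpha$ is the standard normal $(1-\alpha/2)$-quantile and $\hat V_{\rm cf}$ is their variance estimator. Besides the model and the conditions on the learners, that corollary assumes the following.

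- **(D1)** $n/N$ has a positive limit.
- **(D2)** First- and second-order inclusion probabilities are bounded away from zero.
- **(D3)** $\max_{k\neq\ell}|\Delta_{k\ell}|=O(1/n)$.
- **(D4)** $\mathbb E_p[(I_iI_j-\pi_i\pi_j)(I_kI_\ell-\pi_k\pi_\ell)]\to0$ uniformly over distinct $i,j,k,\ell$.
- **(M2), (M3)** $\mathbb E[y^4]<\infty$ and $\sigma^2$ is bounded.
- **(CL1)** $N$ times the variance of the oracle AIPW error has a positive limit.
- **(CL2)** The Horvitz–Thompson mean of the $\eta_k$ satisfies a design CLT.

The last assumption cannot simply be deleted.

**Proposition 2.** *Let $t_\alpha>1$. Over all settings that satisfy the assumptions of Corollary 1 of DH other than (CL2), the infimum of the lower limit of the coverage of their interval is $1-t_\alpha^{-2}$.*

*Proof.* See Appendix B.2.

At the 95% level this value is 73.97%. It is approached by designs with two strata and a slightly random allocation.

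## 4 Oracle difference estimation

Let $g(\mathbf z)=\mathbb E[y\mid\mathbf z]=\mathbb E[\eta\mid\mathbf z]$. If $m$, $p$ and $g$ were known, we could use
$$\tilde\mu=\frac1N\sum_{k\in U}g(\mathbf z_k)+\frac1N\sum_{k\in S}a_k\{\eta_k-g(\mathbf z_k)\}.$$
Its error is
$$\tilde\mu-\mu=\frac1N\sum_{k\in U}\big[(a_k-1)\{y_k-g(\mathbf z_k)\}+a_k(\eta_k-y_k)\big]. \tag{2}$$
Given $(\mathbf Z,\mathbf I)$, the summands are independent and centered under any design. Since $\mathbb E[\eta-y\mid\mathbf x,y]=0$, the conditional variance is
$$V=\frac1{N^2}\sum_{k\in U}\{(a_k-1)^2s_1(\mathbf z_k)+a_k^2s_2(\mathbf z_k)\},$$
where $s_1=\operatorname{Var}(y\mid\mathbf z)$ and $s_2=\mathbb E[(1-p)\sigma^2/p\mid\mathbf z]$.

The oracle AIPW estimator has one additional term:
$$\frac1N\sum_{k\in S}a_k\eta_k-\mu=\nu(g)+(\tilde\mu-\mu). \tag{3}$$
The term $\nu(g)$ causes the undercoverage in Proposition 2. It also adds $\mathbb E_p[\nu(g)^2]$ to the mean squared error given $\mathbf Z$. Under full response and design weights, the remaining part $\mathbb E_pV$ is the bound of Godambe and Joshi (1965).

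To imitate $\tilde\mu$ we need an estimate $\hat g$ with $\nu(\hat g-g)=o_{\mathbb P}(n^{-1/2})$. The usual cross-fitting argument does not give this, because the sampling indicators in one fold may determine those in another. We instead limit the dimension of the space containing $\hat g$.

## 5 AIPW estimation based on post-stratification

### 5.1 Point estimation

Let $\mathcal C_v$ be a finite Borel partition of $\mathbb R^d$. We call the cells *admissible* for probability laws $Q=Q_v$ if both of the following hold.

- **(C1)** $\sqrt n\min_{C\in\mathcal C_v}Q(C)\to\infty$.
- **(C2)** For every bounded Lipschitz function, its $L_2(Q)$ distance to the cellwise constant functions tends to zero.

Admissible cells always exist for $Q=P_z$, and almost surely for the empirical distribution of the frame. To construct them, cut $[-j,j]^d$ into cubes of side $1/j$, where $j\to\infty$ and the number of cubes is $o(n^{1/3})$. Pool the exterior with all cubes of mass below $n^{-1/3}$. If the pooled set still has mass below $n^{-1/3}$, attach it to another cell. Every cell then has mass at least $n^{-1/3}$, and the pooled mass tends to zero.

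Let $N_C$ be the number of units with $\mathbf z_k\in C$, and let $\hat N_C=\sum_{\mathbf z_k\in C}a_k$. Put $\gamma_C=N_C/\hat N_C$, with $\gamma_C=1$ if $\hat N_C\le0$. The post-stratified weights and the proposed estimator are
$$b_k=\gamma_Ca_k\quad(\mathbf z_k\in C),\qquad \hat\mu_{\rm ps}=\frac1N\sum_{k\in S}b_k\hat\eta_k .$$
We write $\hat g$ for the function equal to $N_C^{-1}\sum_{k\in S,\,\mathbf z_k\in C}b_k\hat\eta_k$ on each nonempty cell $C$.

**Theorem 1 (Oracle equivalence).** *Assume (A1)–(A5), (W1), (N1) and (N2). Let the cells be nonrandom and admissible for $P_z$. Then*
$$\hat\mu_{\rm ps}-\tilde\mu=o_{\mathbb P}(n^{-1/2}),\qquad \hat\mu_{\rm ps}-\mu=O_{\mathbb P}(n^{-1/2}).$$

*Proof.* See Appendix C.1.

The cells may approximate $g$ arbitrarily slowly. This is possible because the pointwise condition (W1) implies a bound that is uniform over families of functions of any size (Lemma E.1).

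### 5.2 Variance estimation and central limit theorem

Define
$$\hat V=\frac1{N^2}\sum_{k\in S}a_k(a_k-1)\{\hat\eta_k-\hat g(\mathbf z_k)\}^2+\frac1{N^2}\sum_{k\in S}a_kr_k\frac{1-\hat p_k}{\hat p_k^2}(y_k-\hat m_k)^2 .$$
With design weights, $\hat V$ is nonnegative and uses only first-order inclusion probabilities. Its second sum is the inverse-probability-weighted nonresponse component of DH. Studentized statistics are set to zero when $\hat V\le0$.

**Theorem 2 (Inference without a design CLT).** *Assume the conditions of Theorem 1, (W2) and $c_2>0$. Then $\hat V/V\to1$ in probability, and*
$$\sup_t\left|\,\mathbb P\!\left(\frac{\hat\mu_{\rm ps}-\mu}{\hat V^{1/2}}\le t\;\Big|\;\mathbf Z,\mathbf I\right)-\Phi(t)\right|=o_{\mathbb P}(1).$$

*Proof.* See Appendix C.2.

Thus $\hat\mu_{\rm ps}\pm t_\alpha\hat V^{1/2}$ has limiting coverage $1-\alpha$, both unconditionally and given the selected sample. None of (D1)–(D4), (M2), (M3), (CL1) or (CL2) is needed.

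### 5.3 Inference conditional on the covariates

DH condition on the whole covariate sequence. Under (S1) and (S2) we can do the same, and the cells may then be built from the frame.

We can also keep their point estimate. Draw a new sample $\mathbf I^*$ from the design, and let $\nu^*$ be the corresponding version of $\nu$. This requires no new fieldwork, because $\hat g$ is known on the whole frame. Let $\hat q$ be the $(1-\alpha)$-quantile, given the data, of
$$|\nu^*(\hat g)+\hat V^{1/2}G|,$$
where $G$ is an independent standard normal variable.

**Theorem 3.** *Use the design weights, and assume (A1)–(A5), (S1), (S2) and $c_2>0$. Let the cells depend only on $\mathbf Z$ and be almost surely admissible for the empirical distribution of the frame. Suppose that (N1) and (N2) hold conditionally on almost every covariate sequence. Then, conditionally on almost every covariate sequence:*

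*(i) $(\hat\mu_{\rm ps}-\mu)/\hat V^{1/2}$ converges in law to $\mathcal N(0,1)$;*

*(ii) $\mathbb P(|\hat\mu_{\rm cf}-\mu|\le\hat q\mid\mathbf X)\to1-\alpha$;*

*(iii) $\hat q\ge t_\alpha\hat V^{1/2}\{1-o_{\mathbb P}(1)\}$.*

*Proof.* See Appendix C.3.

If Corollary 1 of DH also applies, the proof shows that the interval in (ii) is asymptotically the same as theirs. Part (ii) therefore extends that corollary for the same estimator. Part (iii) shows that the post-stratified interval is asymptotically no longer than either.

### 5.4 Implementation

The completed-file construction of DH carries over with the weights $b_k$. Keep the observed values, and impute each nonrespondent by
$$\hat y_k=\hat m_k+\frac{\sum_{\ell\in S}b_\ell r_\ell(\hat p_\ell^{-1}-1)(y_\ell-\hat m_\ell)}{\sum_{\ell\in S}b_\ell(1-r_\ell)} .$$
When the denominator is nonzero, direct substitution shows that the $b$-weighted total of the completed variable is $N\hat\mu_{\rm ps}$.

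## 6 Necessity of the design condition

Design weights can fail (W1) while other weights satisfy it. For example, a coin may choose between two stratified designs with very different allocations, and one can then use the weights of the chosen design. This is why Theorems 1 and 2 allow any weight system.

A nonlinear method might conceivably succeed where all weight systems fail. The next result rules this out.

**Theorem 4 (Necessity).** *Fix $P_z$ and an arbitrary sequence of designs, and consider full response under (A1) and (A2). The following statements are equivalent.*

*(i) There are estimators $T_v$, computed from $(\mathbf Z,\mathbf I,(y_k)_{k\in S})$, such that $T_v-\mu=O_{\mathbb P}(n^{-1/2})$ for every law of $(\mathbf z,y)$ with marginal $P_z$ and $\mathbb E[y^2]<\infty$.*

*(ii) There is a sequence of weight systems satisfying (W1).*

*The estimators and the weights may depend on $P_z$ and on the designs.*

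*Proof.* See Appendix D.

Every sequence of designs therefore falls into one of two cases. Either Theorem 1 applies with suitable weights, or every method fails to be root-$n$ consistent for some outcome, even without nonresponse.

Near-optimality of linear estimators is classical for minimax problems with a fixed design (Donoho, 1994). Chen et al. (2020) optimize sample-dependent linear weights for a known random design. In Theorem 4 the competitors are arbitrary, the design is random, and only pointwise tightness is assumed.

## 7 Final remarks

In the model of DH, debiased imputation supports normal inference without a CLT for the design and without joint inclusion probabilities.

The results have three limitations. First, normality now comes from the independence of the records, so unmodelled cluster effects and informative sampling are not covered. Second, as in DH, the limits are taken for a fixed law $P$. Convergence may be slow when there are many design variables, and we make no finite-sample claim. Third, Theorem 4 concerns (W1) only, and we do not claim that the weights it produces satisfy (W2). For design weights, (W2) follows from (S1).

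## Appendix A. Notation

Several arguments are used in two modes.

- In the *joint mode* (Theorems 1 and 2), probabilities refer to the joint law and $Q=P$.
- In the *conditional mode* (Theorem 3), the covariate sequence is fixed and $Q\varphi=N^{-1}\sum_U\mathbb E[\varphi(o_k)\mid\mathbf x_k]$. Objects determined by $\mathbf X$ count as nonrandom. We discard a null set of sequences so that $Q\varphi\to P\varphi$ for the countably many fixed integrable functions used below, including their truncations at integer levels.

In both modes,
$$\|\varphi\|^2=Q\varphi^2,\qquad P_N\varphi=\frac1N\sum_U\varphi(o_k),\qquad \omega(\varphi)=\sum_U\omega_k\varphi(o_k).$$
The arrays $\Delta_m=\hat m-m$ and $\Delta_p=\hat p-p$, and all other differences involving fitted values, are taken to be zero outside $S$ when they appear inside $\omega$.

Let $g_v$ be the conditional mean of $\eta$ given the cell, under $Q$. Put $\xi=\eta-g$ and $q_v=\min_CQ(C)$.

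We often use the following fact: a nonnegative variable is $O_{\mathbb P}(1)$, or $o_{\mathbb P}(1)$, whenever one of its conditional expectations is.

## Appendix B. Proofs for Sections 2 and 3

### B.1 Proof of Proposition 1

Condition (S1) gives $\omega_k\le2/(\lambda^2n)$, which proves (W2). Since $\mathbb E_p(a_k-1)^2=w_k-1$, the second term of $D(f)^2$ has design expectation at most $P_Nf^2/\lambda$. Under (S2) we get $\mathbb E_pD(f)^2\le(\kappa+1/\lambda)P_Nf^2$, and (W1) follows.

Now put $c_k=w_kf_k$. In case (a),
$$\operatorname{Var}_p\Big(\sum_kc_kI_k\Big)\le\sum_kc_k^2\sum_\ell|\Delta_{k\ell}|\le B\sum_kc_k^2\pi_k .$$
In case (b), let $u_{kj}$ be the increment of coordinate $k$ at step $j$. Orthogonality of martingale increments and Cauchy–Schwarz give
$$\operatorname{Var}_p\Big(\sum_kc_kI_k\Big)=\sum_j\mathbb E_p\Big(\sum_kc_ku_{kj}\Big)^2\le B\sum_kc_k^2\sum_j\mathbb E_pu_{kj}^2=B\sum_kc_k^2\pi_k(1-\pi_k).$$
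In both cases (S2) holds with $\kappa=B/\lambda$.

In case (c), let $R_k$ be the rank of unit $k$ and $J$ the random start. Then $a_k-1=\sum_\zeta\zeta^{R_k-J}$, where $\zeta$ runs over the $H$th roots of unity other than 1. Averaging over $J$ gives
$$\mathbb E\,\nu(f)^2=N^{-2}\sum_\zeta\mathbb E\Big|\sum_k\zeta^{R_k}f(\mathbf z_k)\Big|^2 .$$

Apply the randomized probability integral transform to the sort key. This gives i.i.d. pairs $(\mathbf z_k,u_k)$, with $u_k$ uniform, such that the frame is ordered by the $u_k$. Given the pairs of two distinct units, $|R_k-R_\ell|-1$ is binomial with parameters $N-2$ and $t=|u_k-u_\ell|$. The conditional mean of $\zeta^{R_k-R_\ell}$ therefore has modulus
$$|1-t+\zeta t|^{N-2}\le\exp\{-(N-2)t(1-t)(1-\cos(2\pi/H))\}.$$
The integral of this bound over $u_\ell$ is $O(1/N)$, uniformly in $u_k$. Using $2|f_kf_\ell|\le f_k^2+f_\ell^2$, we obtain $\mathbb E\,\nu(f)^2\le C_HPf^2/N$. The second term of $D(f)^2$ was bounded above, so (W1) holds. ∎

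### B.2 Proof of Proposition 2

*Lower bound.* Theorems 3(ii) and 4 of DH do not use (CL2). They state that $\hat\mu_{\rm cf}$ differs from the oracle AIPW estimator by $o_{\mathbb P}(n^{-1/2})$, and that the ratio of $\hat V_{\rm cf}$ to the variance of the oracle error tends to one. The oracle error is centered. Chebyshev's inequality then gives limiting coverage at least $1-t_\alpha^{-2}$.

*Upper bound.* Let $N=2n$, and let $\mathbf x=z$ be Bernoulli$(1/2)$. Take $y=z+\epsilon$ with independent standard normal $\epsilon$, and $p=1/2$. Use the true nuisance functions as the fits. Let $N_0$ and $N_1$ count the units with $z=0$ and $z=1$.

Fix $A>0$ and $0<u<t_\alpha^{-2}$. Let $W$ equal $\pm A$ with probability $u/2$ each, and zero otherwise. Let $n_1$ be an unbiased random rounding of $N_1/2+W\sqrt n$. Draw simple random samples of sizes $n_1$ and $n-n_1$ from the strata $z=1$ and $z=0$. If $\min(N_0,N_1)<2A\sqrt n+6$, which almost surely happens only finitely often, use simple random sampling from $U$ instead.

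Here $\pi_k=1/2$. Conditioning on $n_1$, whose variance is $O(n)$, shows that $\Delta_{k\ell}=O(1/n)$ for $k\neq\ell$. Inclusion probabilities of order $j\le4$ tend to $2^{-j}$ uniformly. Hence (D1)–(D4) hold.

The error is
$$\hat\mu_{\rm cf}-\mu=\frac{n_1-N_1/2}{n}+\frac1N\sum_U(4I_kr_k-1)\epsilon_k .$$
After multiplication by $\sqrt n$, it converges in law to $W+\sqrt{3/2}\,G$, with $G$ standard normal and independent of $W$. Its variance tends to $uA^2+3/2$, so (CL1) holds. The coverage tends to
$$\mathbb P\big\{|W+\sqrt{3/2}\,G|\le t_\alpha(uA^2+3/2)^{1/2}\big\}.$$
This probability tends to $1-u$ as $A\to\infty$. Finally let $u$ increase to $t_\alpha^{-2}$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 1

In the joint mode, $g_v$ is the projection of $g$ on the cellwise constant functions. Bounded Lipschitz functions are dense in $L_2(P_z)$, so (C2) gives
$$\|g_v-g\|\to0. \tag{4}$$
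The three steps below use only (4), (C1), the model, (N1), (N2) and Lemma E.1. They therefore also apply in the conditional mode once (4) is verified there.

**Step 1: the adjustment factors.** There are at most $1/q_v$ cells. Apply Lemma E.1 to the functions $\mathbf 1_C/Q(C)$, whose squared norms sum to at most $q_v^{-2}$. This gives
$$\sum_C\frac{\nu(\mathbf 1_C)^2+\{(P_N-Q)\mathbf 1_C\}^2}{Q(C)^2}=O_{\mathbb P}\Big(\frac1{nq_v^2}\Big)=o_{\mathbb P}(1).$$
Now $N_C/N=P_N\mathbf 1_C$ and $\hat N_C/N=(P_N+\nu)\mathbf 1_C$. With probability tending to one, both exceed $Q(C)/2$ for every cell. It follows that
$$\sum_C(\gamma_C-1)^2=o_{\mathbb P}(1). \tag{5}$$
We may thus work on an event, determined by $(\mathbf Z,\mathbf I)$, on which these lower bounds hold and $|b_k|\le2|a_k|$ for all $k$.

**Step 2: the nuisance errors.** Let $R_C=N^{-1}\sum_{k\in S,\,\mathbf z_k\in C}b_k(\hat\eta_k-\eta_k)$. We claim that
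$$\Big(\sum_CR_C\Big)^2+\sum_CR_C^2=o_{\mathbb P}(1/n). \tag{6}$$
As in DH, write
$$\hat\eta-\eta=\Big(1-\frac rp\Big)\Delta_m-\frac{r\epsilon\Delta_p}{p\hat p}+\frac{r\Delta_m\Delta_p}{p\hat p}. \tag{7}$$
It suffices to prove (6) for each term separately, and for the first term one fold at a time. Given $\mathbf X$, $\mathbf I$ and the folds, all the $y_k$ and $r_k$ are independent and retain their conditional laws given $\mathbf x_k$.

For the first term, condition also on the records outside the fold. The summands are then independent and centered. Hence $n$ times the left side of (6), for this part, has conditional mean at most $8\delta^{-1}\omega(\Delta_m^2)=o_{\mathbb P}(1)$.

For the second term, condition instead on all the responses. On the event in (N1), the corresponding conditional mean is at most $8(\delta\rho)^{-2}\omega(\sigma^2\Delta_p^2)$. This is $o_{\mathbb P}(1)$ by Lemma E.2.

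For the third term, the sum of the absolute values of all contributions is $o_{\mathbb P}(n^{-1/2})$ by (N1) and (N2). This proves (6).

**Step 3: the cell means.** Put $\varphi=\eta-g_v$ and $H_C=N^{-1}\sum_{\mathbf z_k\in C}a_k\varphi(o_k)$. Since $Q(\varphi\mathbf 1_C)=0$, we have $H_C=(\nu+P_N-Q)(\varphi\mathbf 1_C)$. Also $\sum_C\|\varphi\mathbf 1_C\|^2\le\|\eta\|^2=O(1)$. Lemma E.1 gives
$$\sum_CH_C^2=O_{\mathbb P}(1/n). \tag{8}$$

On cell $C$,
$$\hat g-g_v=\frac{\gamma_CH_C+R_C}{N_C/N}. \tag{9}$$
We have $\hat\mu_{\rm ps}=P_N\hat g$ and $\tilde\mu=P_N\eta+\nu(\eta-g)$. Summing (9) with weights $N_C/N$ therefore gives
$$\hat\mu_{\rm ps}-\tilde\mu=\nu(g-g_v)+\sum_C(\gamma_C-1)H_C+\sum_CR_C .$$
The first term is $o_{\mathbb P}(n^{-1/2})$ by (4) and Lemma E.1. The second is $o_{\mathbb P}(n^{-1/2})$ by (5), (8) and Cauchy–Schwarz. The third is controlled by (6). This proves oracle equivalence.

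Since $nV\le2\omega(s_1+s_2)=O_{\mathbb P}(1)$, root-$n$ consistency follows from (2). For later use, (6), (8), (9) and (C1) also give
$$\max_{k\in U}|\hat g(\mathbf z_k)-g_v(\mathbf z_k)|=O_{\mathbb P}\{1/(\sqrt n\,q_v)\}=o_{\mathbb P}(1). \tag{10}$$
∎

### C.2 Proof of Theorem 2

**Nondegeneracy.** Since $|S|=n$, Cauchy–Schwarz and (W1) give
$$nV\ge\Big\{\frac1N\sum_Sa_ks_2(\mathbf z_k)^{1/2}\Big\}^2\xrightarrow{\ \mathbb P\ }(Ps_2^{1/2})^2 .$$
The limit is positive because $Ps_2=c_2>0$.

**Normality.** By (W2), choose nonrandom $M_v\to\infty$ with $M_v^2\max_k\omega_k=o_{\mathbb P}(1)$. Let $\varphi=(y-g)^2+(\eta-y)^2$. The square of the $k$th summand of $\sqrt n(\tilde\mu-\mu)$ in (2) is at most $3\omega_k\varphi(o_k)$. For any fixed threshold, with probability tending to one, the Lindeberg sum given $(\mathbf Z,\mathbf I)$ is therefore at most
$$3\,\omega\big(\mathbb E[\varphi\mathbf 1\{\varphi>M_v\}\mid\mathbf z]\big).$$
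This is $o_{\mathbb P}(1)$ by Lemma E.1. The Lindeberg–Feller theorem shows that the conditional law of $(\tilde\mu-\mu)/V^{1/2}$ tends to $\mathcal N(0,1)$ in probability.

**Replacing the fitted quantities in $\hat V$.** By (7), (N1), (N2) and Lemma E.2, $\omega\{(\hat\eta-\eta)^2\}=o_{\mathbb P}(1)$. By (4), (10) and Lemma E.1, $\omega\{(\hat g-g)^2\}=o_{\mathbb P}(1)$.

Let $\psi=r(1-p)\epsilon^2/p^2$, and let $\hat\psi$ be its fitted version. On the event in (N1),
$$|\hat\psi-\psi|\le C(\Delta_m^2+|\epsilon\Delta_m|+\epsilon^2|\Delta_p|).$$
Hence $\omega(|\hat\psi-\psi|)=o_{\mathbb P}(1)$. The coefficients in $n\hat V$ are bounded in absolute value by $2\omega_k$, and $\omega(\xi^2)=O_{\mathbb P}(1)$. Cauchy–Schwarz now yields
$$n\hat V=\frac n{N^2}\sum_S\{a_k(a_k-1)\xi_k^2+a_k\psi_k\}+o_{\mathbb P}(1). \tag{11}$$
This step is valid in both modes.

**Averaging.** We have $\mathbb E[\xi^2\mid\mathbf z]=s_1+s_2$ and $\mathbb E[\psi\mid\mathbf z]=s_2$. Truncate $\xi^2$ and $\psi$ at $M_v$ in (11). Given $(\mathbf Z,\mathbf I)$, the truncated sum has variance at most $CM_v^2\,\omega(1)\max_k\omega_k=o_{\mathbb P}(1)$. The remainder has conditional absolute mean $o_{\mathbb P}(1)$ by Lemma E.1.

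We may thus replace $\xi_k^2$ and $\psi_k$ by their conditional means. Subtracting $nV$ gives
$$n(\hat V-V)=(n/N)\,\nu(s_1)+o_{\mathbb P}(1).$$
Split $s_1$ at the level $n^{1/4}$. The bounded part contributes $O_{\mathbb P}(n^{-1/4})$ by Lemma E.1. The rest contributes at most $2\omega(s_1\mathbf 1\{s_1>n^{1/4}\})=o_{\mathbb P}(1)$.

Hence $\hat V/V\to1$ in probability. Theorem 1 and Slutsky's lemma finish the proof. ∎

### C.3 Proof of Theorem 3

Write $e_k=m(\mathbf x_k)-g(\mathbf z_k)$. Then
$$\tilde\mu-\mu=\nu(e)+T,\qquad T=\frac1N\sum_U\Big(\frac{a_kr_k}{p_k}-1\Big)\epsilon_k .$$
Given $\mathbf X$, the term $\nu(e)$ is random only through the design. We show that it is nevertheless approximately normal for almost every covariate sequence. The idea is that typical projections of a high-dimensional vector are nearly Gaussian (Sudakov, 1978; Diaconis and Freedman, 1984).

We use the convex concentration inequality of Talagrand (1995). If $Y$ has independent coordinates in $[-M,M]$, and $F$ is convex and $\ell$-Lipschitz on this cube, then
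$$\mathbb P(|F(Y)-\mathbb EF(Y)|>t)\le C\exp\{-ct^2/(M\ell)^2\} \tag{12}$$
for universal constants $c,C>0$.

For an integer $M$, let
$$e'=e\mathbf 1\{|e|\le M\}-\mathbb E[e\mathbf 1\{|e|\le M\}\mid\mathbf z].$$
Given the sequence $(\mathbf z_k)$, the $e_k'$ are independent, centered and bounded by $2M$. Almost surely,
$$\lim_{M\to\infty}\lim_{v\to\infty}P_N(e-e')^2=0. \tag{13}$$

**Step 1: verification of (4).** Let $\Pi$ denote averaging within cells over the frame, so that $g_v=\Pi g+\Pi e$. Approximating $g$ by a sequence of bounded Lipschitz functions and using (C2) gives $\|\Pi g-g\|\to0$.

The map $e'\mapsto\|\Pi e'\|$ is convex and $N^{-1/2}$-Lipschitz. Its mean given the frame is at most $2M(q_vN)^{-1/2}$, which tends to zero. By (12) and the Borel–Cantelli lemma, $\|\Pi e'\|\to0$ almost surely. With (13), this proves (4).

Consequently the oracle equivalence in Theorem 1, (10) and (11) hold in the conditional mode. Step 2 of Appendix C.1 with $a_k$ in place of $b_k$, together with (3), also gives
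$$\hat\mu_{\rm cf}-\mu=\nu(g)+(\tilde\mu-\mu)+o_{\mathbb P}(n^{-1/2}). \tag{14}$$

**Step 2: the variances.** For fixed integrable $\varphi$ and $j=1,2$,
$$\frac n{N^2}\sum_Sw_k^j\varphi(o_k)=\frac n{N^2}\sum_Uw_k^{j-1}\mathbb E[\varphi\mid\mathbf x_k]+o_{\mathbb P}(1). \tag{15}$$
Indeed, $(n/N)w_k^{j-1}\le1/\lambda$. For bounded $\varphi$, the left side has variance $O(1/n)$ by (S2) and independence. The part removed by truncation at $M$ has absolute mean at most $\lambda^{-1}Q(|\varphi|\mathbf 1\{|\varphi|>M\})$, which proves (15).

Define the bounded sequences
$$\Sigma_1(e)=\frac n{N^2}\sum_U(w_k-1)e_k^2,\qquad \Sigma_2=\frac n{N^2}\sum_U\Big(\frac{w_k}{p_k}-1\Big)\sigma_k^2 .$$
We have $\mathbb E[\xi^2\mid\mathbf x]=e^2+\sigma^2/p$ and $\mathbb E[\psi\mid\mathbf x]=(1-p)\sigma^2/p$. Thus (11) and (15) give
$$n\hat V=\Sigma_1(e)+\Sigma_2+o_{\mathbb P}(1).$$
Since $w_k\ge1$ and $\sum_U\pi_k=n$, Cauchy–Schwarz gives $\Sigma_2\ge[P_N\{(1-p)\sigma^2/p\}^{1/2}]^2$. This lower bound has a positive limit.

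Given also $\mathbf I$, the variable $\sqrt n\,T$ is a sum of independent centered terms whose squares are at most $C\omega_k\epsilon_k^2$. Its conditional variance is $\Sigma_2+o_{\mathbb P}(1)$ by (15). The Lindeberg argument of Appendix C.2 gives
$$\mathbb E[\exp(i\theta\sqrt n\,T)\mid\mathbf X,\mathbf I]=\exp(-\theta^2\Sigma_2/2)+o_{\mathbb P}(1). \tag{16}$$

**Step 3: the design term.** Fix rational $\theta$ and $\theta'$. For $f\in\mathbb R^N$, put
$$F(f)=\mathbb E_p\exp[i\sqrt n\{\theta'\nu(g)+\theta\nu(f)\}].$$
By (S2), the real and imaginary parts of $F$ are $|\theta|(\kappa/N)^{1/2}$-Lipschitz, and their Hessians have operator norm at most $\theta^2\kappa/N$. Adding $\theta^2\kappa\sum_kf_k^2/(2N)$ makes each part convex.

On $[-2M,2M]^N$, each part is therefore a difference of two convex functions with Lipschitz constants $O(N^{-1/2})$. By (12) and Borel–Cantelli, $F(e')-\mathbb E[F(e')\mid\mathbf Z]\to0$ almost surely.

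We next compute this conditional mean. Let $h=\mathbb E[e'^2\mid\mathbf z]$. Given $(\mathbf Z,\mathbf I)$, the variable $\sqrt n\,\nu(e')$ is a sum of independent centered terms, each uniformly $O(n^{-1/2})$. Its variance $nN^{-2}\sum_U(a_k-1)^2h_k$ is bounded. Its characteristic function at $\theta$ thus differs from the normal one with that variance by $O(n^{-1/2})$.

Since $(a_k-1)^2=(w_k-2)a_k+1$, condition (S2) shows that this conditional variance has design variance $O(1/n)$. Its design mean is $nN^{-2}\sum_U(w_k-1)h_k$. By Hoeffding's inequality and Borel–Cantelli, this mean differs from $\Sigma_1(e')$ by $o(1)$ almost surely. Therefore, almost surely,
$$F(e')-F(0)\exp\{-\theta^2\Sigma_1(e')/2\}\to0. \tag{17}$$
Both $F$ and $\Sigma_1^{1/2}$ are $O(N^{-1/2})$-Lipschitz on $\mathbb R^N$. By (13), statement (17) also holds with $e$ in place of $e'$.

**Step 4: conclusion.** Fix a covariate sequence outside the exceptional null sets. By (S2), $\sqrt n\,\nu(g)$ is tight. Every subsequence therefore has a further subsequence along which $\sqrt n\,\nu(g)$ converges in law to some $W$, and $\Sigma_1(e)+\Sigma_2\to s^2>0$.

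Along that subsequence, (16), (17) and tightness give
$$\big(\sqrt n\,\nu(g),\ \sqrt n(\tilde\mu-\mu)\big)\xrightarrow{\ \mathcal L\ }(W,sG),$$
where $G$ is standard normal and independent of $W$. This proves (i). By (14), $\sqrt n(\hat\mu_{\rm cf}-\mu)$ converges in law to $W+sG$.

The new sample $\mathbf I^*$ is independent of the data given the frame. By (S2), (4) and (10),
$$\mathbb E[n\,\nu^*(\hat g-g)^2\mid\text{data}]\le\kappa P_N(\hat g-g)^2=o_{\mathbb P}(1).$$
Hence the conditional law of $\sqrt n\{\nu^*(\hat g)+\hat V^{1/2}G\}$ also converges, in probability, to the law of $W+sG$.

The distribution function of $|W+sG|$ is continuous and strictly increasing on $[0,\infty)$. Thus $\sqrt n\,\hat q$ converges in probability to its $(1-\alpha)$-quantile, which proves (ii). Finally, $\mathbb P(|W+sG|\le t)\le\mathbb P(|sG|\le t)$ for all $t$, which proves (iii). ∎

## Appendix D. Proof for Section 6

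Statement (ii) implies (i) by (1). Now assume (i), and fix $0<\varepsilon<1/8$. Norms of functions are taken in $L_2(P_z)$.

**Step 1: uniformity on a ball.** For $(g,s)\in L_2\times L_2$, consider the model $y=g(\mathbf z)+\{1+s(\mathbf z)^2\}^{1/2}G$, with independent standard normal $G$. For each $v$, the law of $(\mathbf Z,\mathbf I,\mathbf y)$ is continuous in $(g,s)$ for total variation. Hence the sets
$$\Big\{(g,s):\ \sup_v\mathbb P_{g,s}(\sqrt n\,|T_v-\mu|>M)\le\varepsilon\Big\},\qquad M=1,2,\dots,$$
are closed. By (i), they cover $L_2\times L_2$. By Baire's theorem, one of them contains a closed ball with some center $(g_0,s_0)$ and radius $\varrho>0$. Fix this $M$ and put $\tau=\varrho\sqrt\varepsilon$. Neither depends on $v$.

**Step 2: linear weights for each Gaussian prior.** Fix $v$. Let $\Theta$ be the set of finite lists $\theta=(f_1,\dots,f_J;h)$ with $\sum_j\|f_j\|^2+\|h\|^2\le1$. For $c\in\mathbb R^N$, define
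$$\mathcal Q_\theta(c)=\frac n{N^2}\Big[\sum_j\Big\{\sum_kc_kf_j(\mathbf z_k)\Big\}^2+\sum_kc_k^2h(\mathbf z_k)^2\Big].$$

Let $G_1,\dots,G_J$ be independent standard normal variables, and take
$$g=g_0+\tau\sum_jG_jf_j,\qquad s=s_0+\tau\operatorname{sgn}(s_0)|h|,$$
with $\operatorname{sgn}(0)=1$. By Markov's inequality, $(g,s)$ leaves the ball with probability at most $\varepsilon$. Under the resulting mixture, $\mathbb P(\sqrt n|T_v-\mu|>M)\le2\varepsilon$.

Given $(\mathbf Z,\mathbf I)$, the vector $\mathbf y$ is Gaussian under the mixture, with nonsingular covariance. Given also the sampled outcomes, $\mu$ is normal. Its mean is a constant plus $N^{-1}\sum_Sa_k^\theta y_k$, for a weight system $a^\theta$. Its variance is
$$V_\theta=\operatorname{Var}\Big\{\frac1N\sum_U(a_k^\theta-1)y_k\,\Big|\,\mathbf Z,\mathbf I\Big\}.$$
Since $s^2\ge\tau^2h^2$,
$$nV_\theta\ge\tau^2\mathcal Q_\theta(a^\theta-\mathbf 1)+\frac n{N^2}\sum_U(a_k^\theta-1)^2. \tag{18}$$

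If $nV_\theta>4M^2$, every interval of length $2M/\sqrt n$ has conditional probability below $1/2$ of containing $\mu$. The event $E_\theta=\{nV_\theta\le4M^2\}$ therefore has probability at least $1-4\varepsilon$.

**Step 3: one weight system for all priors.** Let $\mathcal K$ be the set of $(\mathbf Z,\mathbf I)$-measurable pairs $(\chi,c)\in[0,1]\times\mathbb R^N$ such that
$$\mathbb E\chi\ge1-4\varepsilon,\qquad c_k=-\chi\ \text{ for }k\notin S,\qquad n\sum_kc_k^2\le4M^2N^2 .$$
This set is closed, bounded and convex in a Hilbert space of square-integrable random vectors, so it is weakly compact.

By (18), the pair $(\mathbf 1_{E_\theta},\mathbf 1_{E_\theta}(a^\theta-\mathbf 1))$ belongs to $\mathcal K$ and satisfies $\mathbb E\mathcal Q_\theta(c)\le B_\varepsilon$, where $B_\varepsilon=4M^2/\tau^2$.

The map $(\chi,c)\mapsto\mathbb E\mathcal Q_\theta(c)$ is finite and convex. It is lower semicontinuous by Fatou's lemma, and hence weakly lower semicontinuous. The family $\{\mathcal Q_\theta\}$ is closed under convex combinations: concatenate the rescaled lists $(f_j)$ and take the convex combination of the functions $h^2$.

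The minimax theorem of Fan (1953) allows the minimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set in one argument and affine in the other. There is thus a single $(\chi,c)\in\mathcal K$ with $\mathbb E\mathcal Q_\theta(c)\le B_\varepsilon$ for all $\theta\in\Theta$.

Let $E^\varepsilon=\{\chi\ge1/2\}$. By Markov's inequality, this event has probability at least $1-8\varepsilon$. On it, set $a^\varepsilon=\mathbf 1+c/\chi$, which vanishes outside $S$. For $\|f\|\le1$, take $\theta=(f/\sqrt2;f/\sqrt2)$. With $D$ computed from $a^\varepsilon$, we obtain
$$\mathbb E[\mathbf 1_{E^\varepsilon}D(f)^2]\le8B_\varepsilon .$$

**Step 4: removing $\varepsilon$.** Let $\varepsilon_j=2^{-j-3}$ for $j\ge1$. Almost surely some $E^{\varepsilon_j}$ occurs. Use the weights $a^{\varepsilon_j}$ for the first such $j$. For every $J$, $v$, $t>0$ and $\|f\|\le1$,
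$$\mathbb P\{D(f)^2>t\}\le8\varepsilon_J+\frac8t\sum_{j\le J}B_{\varepsilon_j}.$$
The right side does not depend on $v$. Letting $t\to\infty$ and then $J\to\infty$ proves (W1). ∎

## Appendix E. Auxiliary lemmas

The first lemma combines Banach's continuity principle with Gaussian randomization. Both are standard tools in the factorization theory of operators into spaces of measurable functions (Maurey, 1974), as is the use of a cutoff event in Appendix D.

**Lemma E.1 (Uniform bounds).** *Assume (A1) and (A2). Assume also (W1) in the joint mode, or design weights with (S1) and (S2) in the conditional mode. Let $\varphi_1,\dots,\varphi_J$ be nonrandom square-integrable functions of the record, where $J$ and the functions may depend on $v$. Then*
$$\sum_j\big[n\,\nu(\varphi_j)^2+n\{(P_N-Q)\varphi_j\}^2+\omega(\varphi_j^2)\big]=O_{\mathbb P}\Big(\sum_j\|\varphi_j\|^2\Big).$$

*Proof.* By independence and $n\le N$, the middle term has mean at most $\|\varphi_j\|^2$. In the conditional mode, the other two terms have means at most $\kappa\|\varphi_j\|^2$ and $2\|\varphi_j\|^2/\lambda$. Markov's inequality settles that case.

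Consider the joint mode, and fix $\varepsilon>0$. For each $v$, the random seminorm $f\mapsto D(f)$ is continuous in probability on $L_2(P_z)$. The sets
$$\{f:\ \sup_v\mathbb P(D(f)>M)\le\varepsilon\},\qquad M=1,2,\dots,$$
are therefore closed, and they cover $L_2(P_z)$ by (W1). One of them contains a ball, by Baire's theorem. The triangle inequality and homogeneity then give a constant $K_\varepsilon$ such that
$$\mathbb P\{D(f)>K_\varepsilon\|f\|\}\le2\varepsilon\qquad\text{for all }f\text{ and }v. \tag{19}$$

Take nonrandom $f_1,\dots,f_J$, and put $Y=\sum_jD(f_j)^2$ and $B=\sum_j\|f_j\|^2$. Let $f=\sum_jG_jf_j$, with independent standard normal $G_j$. Given $(\mathbf Z,\mathbf I)$, the variable $D(f)^2$ is a nonnegative Gaussian quadratic form with mean $Y$ and second moment at most $3Y^2$. The Paley–Zygmund inequality gives
$$\mathbb P\{D(f)^2\ge Y/2\mid\mathbf Z,\mathbf I\}\ge1/12 .$$
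Also $\mathbb P(\|f\|^2>B/\varepsilon)\le\varepsilon$. Applying (19) conditionally on the $G_j$ yields
$$\mathbb P(Y>2K_\varepsilon^2B/\varepsilon)\le12\,\mathbb P\{D(f)^2>K_\varepsilon^2B/\varepsilon\}\le36\varepsilon .$$
Hence
$$\sum_jD(f_j)^2=O_{\mathbb P}\Big(\sum_j\|f_j\|^2\Big). \tag{20}$$

Finally, let $f_j=\mathbb E[\varphi_j\mid\mathbf z]$ and $h_j^2=\operatorname{Var}(\varphi_j\mid\mathbf z)$, so that $\|f_j\|^2+\|h_j\|^2=\|\varphi_j\|^2$. Using (1) and $1+a^2\le3+2(a-1)^2$, we get
$$\mathbb E[n\,\nu(\varphi_j)^2+\omega(\varphi_j^2)\mid\mathbf Z,\mathbf I]\le3\{D(f_j)^2+D(h_j)^2+P_N(f_j^2+h_j^2)\}.$$
Sum over $j$ and apply (20) and Markov's inequality. ∎

**Lemma E.2.** *Assume the conditions of Lemma E.1 and (N2). For every fixed $\varphi\ge0$ with $P\varphi<\infty$,*
$$\omega(\varphi\Delta_p^2)\le\omega(\varphi|\Delta_p|)=o_{\mathbb P}(1).$$

*Proof.* The inequality holds because $|\Delta_p|\le1$. By Cauchy–Schwarz, $\omega(|\Delta_p|)\le\{\omega(1)\,\omega(\Delta_p^2)\}^{1/2}=o_{\mathbb P}(1)$. Choose nonrandom $M_v\to\infty$ with $M_v\,\omega(|\Delta_p|)=o_{\mathbb P}(1)$. Then
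$$\omega(\varphi|\Delta_p|)\le M_v\,\omega(|\Delta_p|)+\omega(\varphi\mathbf 1\{\varphi>M_v\}).$$
In both modes $Q(\varphi\mathbf 1\{\varphi>M_v\})\to0$, so the last term is $o_{\mathbb P}(1)$ by Lemma E.1. ∎
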